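# Causation links are #P-hard to compute in some exponentially mixing chaotic maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Response theory defines a causation link as the mean effect of an infinitesimal kick. In a chaotic system, the number of trajectories needed to sample this effect directly grows exponentially with the lag. We prove that, under standard complexity assumptions, no general method brings the cost down to a polynomial, even when the equations and the invariant density are known exactly. For every nondeterministic Turing machine we construct a smooth one-parameter family of torus maps whose response function counts the accepting runs of the machine. These maps mix exponentially, and their correlation functions can be estimated in polynomial time. For one family in dimension six, computing the response within 1/3 is #P-hard, and the existence of a link of unit strength is undecidable. The same responses occur on attractors of invertible maps in higher dimension. For any $\eta>0$ the invariant density can have $1-\eta$ derivatives in $L^1$, whereas $1+\eta$ derivatives make the response tractable. These are worst-case results for constructed systems in discrete time.

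## I. Introduction

A physicist calls one variable a cause of another when acting on the first changes the later statistics of the second. For small actions this notion is measured by the response function [1, 2]. Since many systems cannot be acted upon, Chibbaro, Furtlehner, Marchetta, Pantea and Rossetti [3] proposed to learn a model from passive data and to intervene on the model.

Their experiments on the Lorenz system exposed a difficulty. A model with accurate auto-correlations could give a poor response, and an error in the sixth digit of the coefficients visibly changed the estimate. They concluded that the response is a much harder observable than a correlation. They related this to the sampling error, of order $e^{\lambda_2t/2}/\sqrt N$ for $N$ trajectories at lag $t$, where $\lambda_2$ is a generalized Lyapunov exponent. This is a quantitative form of van Kampen's objection to linear response [4].

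There are two known ways around the exponential cost. If the invariant density is smooth, the fluctuation-dissipation relation (FDR) turns the response into a correlation [5], and the conjugate observable can be learned [6]. If the system is uniformly hyperbolic, Ruelle's decomposition [7] leads to efficient algorithms [8, 9]. One may therefore hope that the cost is only a defect of the direct estimator. The issue matters in practice, since the response is also used to test learned simulators [10].

In this work we suppose that learning has succeeded completely. The equations and the invariant density are known, and the system mixes exponentially. We show that the response can still be intractable. In fact it can be made equal, at every lag, to the signed number of accepting runs of any given nondeterministic Turing machine.

Several earlier results are related. The mean response can grow exponentially, as Ruelle showed for some interval maps [11] and Cessac observed numerically for the Hénon map [12]. Growth alone is not hardness, and some of our hard responses only take the values 0 and 1. Moore [13] embedded Turing machines in smooth maps, and we use his coding of stacks by real numbers. Rojas and Yampolsky [14] found logistic maps whose stationary statistics cannot be computed, whereas in our systems these statistics are easy. Friedman [15] showed that integration to exponentially high precision is #P-hard, whereas we ask for an accuracy of 1/3. The closest statement in spirit is the hardness of the fermionic sign problem [16]. We know of no earlier hardness theorem for the response of a mixing system.

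Section II defines the problem and Section III states the main results. Section IV builds a two-dimensional amplifier. Section V couples it to a chaotic map that runs the machine on rare orbits. Section VI treats analytic models and polynomial networks. The ergodic and computational properties are proved in the appendices.

## II. Definition of the problem

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $F$ be a smooth map of $\mathbb T^d$ with invariant probability $\mu$. The response of an observable $A$ to a kick on $x_1$ is

$$
\mathcal R(t)=\frac{d}{d\delta}\Big|_{\delta=0}\int A\big(F^t(x+\delta e_1)\big)\,d\mu(x)=\int\partial_1(A\circ F^t)\,d\mu .\tag{1}
$$

Since the variables are angles, we observe $x_2$ through $A=\cos2\pi x_2$ and write $\mathcal R_{1\to2}(t)$. As in [2, 3], there is a causation link $1\to2$ if this function is not identically zero.

We call a family $(F_a,\mu_a)$, $a\in[0,1]$, *simulable* if three conditions hold.

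- The maps are uniformly bounded in $C^2$.
- If $a$ has $n$ digits, $F_a(x)$ can be computed to $q$ digits in time polynomial in $n$ and $q$.
- A randomized algorithm of the same cost produces a point whose law is within $2^{-q}$ of $\mu_a$ in the Wasserstein distance $W_1$.

Observables are fixed smooth functions computable in polynomial time. For the response, *polynomial time* means polynomial in $n$ and in the lag $t$ itself.

We use the standard complexity classes [17]. In particular #P contains the problem of counting the solutions of a Boolean formula, and PP contains that of deciding whether most assignments are solutions.

A *signed machine* is a nondeterministic Turing machine with binary input, a sign $\pm1$ on each transition, and one accepting state, from which there is no transition. The sign of a run is the product of the signs of its transitions. We let $N_\sigma(s)$ be the sum of the signs of the runs on input $\sigma$ that accept after exactly $s$ steps. For $s<0$ we set $N_\sigma(s)=0$.

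## III. Response theory framework

We first record what can be computed.

**Proposition 1.** *Consider a simulable family and an accuracy $\varepsilon\in(0,1)$.*

*(i) Correlation functions can be estimated within $\varepsilon$ in randomized time $\mathrm{poly}(n,t,1/\varepsilon)$.*

*(ii) The response can be estimated within $\varepsilon$ in randomized time $e^{O(t)}\mathrm{poly}(n,1/\varepsilon)$, and in time $\mathrm{poly}(n,t,\log(1/\varepsilon))$ with a #P oracle.*

*(iii) Suppose that $\mu_a$ has a density $\rho_a$ with $\partial_1\rho_a\in L^1$, and that $\|\partial_1\rho_a(\cdot+\delta e_1)-\partial_1\rho_a\|_{L^1}\le C|\delta|^\eta$ for some $C,\eta>0$ independent of $a$. Then the response can be estimated within $\varepsilon$ in randomized time $\mathrm{poly}(n,t,1/\varepsilon)$.*

*Proof.* The function $A_t=A\circ F^t$ is bounded by $\|A\|_\infty$ and has $C^2$ norm at most $Ce^{Ct}$. It can be evaluated to $q$ digits by working with $q+O(t+1)$ digits. Averaging independent samples gives (i).

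Let $\Delta_\delta(x)=[A_t(x+\delta e_1)-A_t(x)]/\delta$. For $\delta$ a small multiple of $\varepsilon e^{-Ct}$, this is within $\varepsilon/4$ of $\partial_1A_t$ and is bounded by $Ce^{Ct}$. Sampling it gives the first bound in (ii). Its exact average over the random bits of the sampler is a sum of exponentially many efficiently computable terms. After rounding them and adding a constant, this sum is a #P function.

In case (iii), integration by parts gives the FDR $\mathcal R(t)=-\int A_t\,\partial_1\rho_a\,dx$. On the other hand,

$$
\int\Delta_\delta\,d\mu_a=-\frac1\delta\int_0^\delta\!\!\int A_t(x)\,\partial_1\rho_a(x-se_1)\,dx\,ds .
$$

The difference is $O(\delta^\eta)$, uniformly in $t$. We take $\delta$ of order $\varepsilon^{1/\eta}$ and sample $\Delta_\delta$, which is $O(1/\delta)$. ∎

The main result shows that with slightly less than one derivative, the response can be any count of runs.

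**Theorem 2.** *Fix a signed machine with $k$ tapes and a rational $\eta\in(0,1)$, and put $d=2k+4$. There are local diffeomorphisms $F_a$ of $\mathbb T^d$, jointly $C^\infty$ in $a\in[0,1]$ and $x$, with the following properties.*

*(i) All the $F_a$ preserve the same probability $\mu=\rho\,dx$. The density is bounded away from zero, is smooth off one hypersurface, and satisfies $\|\rho(\cdot+\delta)-\rho\|_{L^1}\le C|\delta|^{1-\eta}$.*

*(ii) There are $C,c>0$ such that, for all $a$ and all Lipschitz $A,B$,*

$$
\Big|\int B\cdot A\circ F_a^t\,d\mu-\int A\,d\mu\int B\,d\mu\Big|\le Ce^{-ct}\|A\|_{\rm Lip}\|B\|_{\rm Lip}.\tag{2}
$$

*Lebesgue-almost every orbit is distributed according to $\mu$. There are $d-1$ positive Lyapunov exponents and one negative exponent.*

*(iii) The family is simulable.*

*(iv) For an input $\sigma$ of length $n$, let $a(\sigma)$ be the number whose $n$ digits spell $\sigma$ in the fixed code of Section V A. Then the response of $F_{a(\sigma)}$ is*

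$$
\mathcal R_{1\to2}(t)=N_\sigma(t-3n-4)\qquad\text{for every }t\ge0.\tag{3}
$$

*The cross-correlation $\int e^{2\pi ix_1}\,(\cos2\pi x_2)\circ F_a^t\,d\mu$ vanishes for all $a$ and all $t\ge0$.*

*(v) Each $F_a$ is a factor of a smooth embedding of $\mathbb T^d\times\mathbb D^{2d}$ into its interior, where $\mathbb D^{2d}$ is a ball. The attractor of this embedding is the support of a unique physical measure, which mixes exponentially. The response $\mathcal R_{1\to2}$ is the same.*

**Corollary 3.** *There is a single family on $\mathbb T^6$, with all the properties above, for which (a), (b) and (c) hold.*

*(a) Computing $\mathcal R_{1\to2}(t)$ within $1/3$ is #P-hard. Deciding whether it is $\ge1$ or $\le0$ is PP-hard.*

*(b) Suppose it is promised that the response is either identically zero, or equal to 1 at a given lag and zero at all others. No randomized polynomial-time algorithm tells the two cases apart, unless NP = RP.*

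*(c) If the lag is not given, the problem in (b) is undecidable.*

*Moreover:*

*(d) Assume that 3-SAT with $r$ variables has no randomized algorithm of time $2^{o(r)}$ (the randomized exponential time hypothesis). Then there are a family in a fixed dimension and a constant $c$ such that no randomized algorithm computes the response within $1/3$ in time $\exp(t/\log^ct)\,\mathrm{poly}(n)$.*

*(e) For every unary language in NP there are a single map of $\mathbb T^6$, with no parameter, and polynomially bounded lags $t_r$ computable in time $\mathrm{poly}(r)$, such that $\mathcal R_{1\to2}(t_r)\ge1$ if $1^r$ is in the language and $\mathcal R_{1\to2}(t_r)=0$ otherwise.*

*Proof.* Take a one-tape machine whose first input letters select one of three tasks.

In the first task, the input is a Boolean formula with $r$ variables. The machine guesses an assignment, evaluates the formula, and accepts with sign $+$ if it is satisfied and $-$ otherwise. By the standard oblivious simulation [17], all runs have the same polynomial length, which can be found by executing one of them. At the corresponding lag, (3) equals twice the number of solutions minus $2^r$. This proves (a).

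In the second task, only satisfying assignments are accepted, with sign $+$. Valiant and Vazirani [18] proved that NP = RP if formulas with no solution can be told from formulas with exactly one in randomized polynomial time. This proves (b).

In the third task, the machine runs a deterministic universal machine and accepts with sign $+$ if it halts. This proves (c).

By the sparsification lemma [19], the hypothesis in (d) also excludes time $2^{o(s)}$ for formulas with $s$ clauses. Such a formula has length $O(s\log s)$. A fixed multitape nondeterministic machine recognizes satisfiability in quasilinear time [20], and we give all its transitions the sign $+$. The formula is then satisfiable exactly when the response is at least 1 at some lag $t\le s\log^{c_0}s$, for a constant $c_0$. With $c=c_0+1$, computing all these values would take time $2^{o(s)}$.

For (e), take the empty input, so that $a=0$. The machine guesses $r$ in unary, then guesses and checks a certificate. We pad its runs so that their length is a strictly increasing, polynomially bounded and efficiently computable function of $r$. ∎

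Three remarks help to interpret these statements.

First, Corollary 3 excludes any efficient generalized FDR. Suppose a random variable could be generated in polynomial time, with polynomial variance and with mean within $1/4$ of the response. By Chebyshev's inequality, every #P problem could then be solved in randomized polynomial time. This applies to estimators based on shadowing, learned scores, added noise or finite kicks alike.

Second, Theorem 2(i) and Proposition 1(iii) place the boundary of worst-case tractability at one derivative of the density. This is the regularity required by the FDR.

Third, the sensitivity to a late digit seen in [3] can be a property of the exact ensemble average. Take the machine that accepts when the last input letter is 1. Two parameters differing only in the $n$-th digit then have responses 0 and 1 at lag $4n+O(1)$. Yet their invariant densities coincide. By (2), their correlation functions differ by at most $C\min(2^{-n}e^{Ct},e^{-ct})$, which is exponentially small in $n$, uniformly in $t$.

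## IV. A low dimensional amplifier

We first build a map of $\mathbb T^2$ whose mean derivative is exactly geometric. Its mechanism is on-off intermittency near an invariant circle [21], in a form close to the random interval maps of Alsedà and Misiurewicz [22].

Let $|\cdot|_*$ be the absolute value convolved with an even smooth bump of integral one. On $(0,1)$ put $U_0=\alpha^{-\eta}$, $U_1=(1-\alpha)^{-\eta}$ and

$$
U=c_U\big(U_0+U_1+|U_0-U_1|_*\big),\qquad h(\alpha)=\int_0^\alpha\frac{d\alpha'}{U(\alpha')},
$$

where $c_U$ is fixed by $h(1)=1$. Since $|\cdot|_*$ is convex with slope in $[-1,1]$, we have $U''>0$. Also $U(1-\alpha)=U(\alpha)$, and $U=2c_U\alpha^{-\eta}$ near 0.

Thus $h$ is a Lipschitz homeomorphism of $\mathbb T$ and a diffeomorphism away from 0. Near 0 it is a multiple of $\operatorname{sign}(\alpha)|\alpha|^{1+\eta}$.

Define $D(\alpha,\tau)$ as the unique number with the sign of $\tau$ such that

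$$
\tfrac12\big[U(\alpha+D)+U(\alpha-D)\big]=(1+\tau^2)\,U(\alpha).\tag{4}
$$

The left side equals $U(\alpha)(1+D^2H)$ with $H(\alpha,D)$ smooth and positive, so (4) reads $D\sqrt H=\tau$. By strict convexity and the implicit function theorem, $D$ is smooth, and it is odd in $\tau$. By homogeneity, $D=\gamma(\tau)\alpha$ near 0 and $D=\gamma(\tau)(1-\alpha)$ near 1, with $\gamma$ smooth and odd.

Let $s(\alpha)$ be a smooth step, equal to 0 on $[0,1/3]$ and to 1 on $[2/3,1]$. For $\varphi\in\mathbb T$ and a small rational $\tau_0>0$, set

$$
\psi_\varphi(\alpha)=\alpha+D\big(\alpha,\ \tau_0\cos(2\pi\varphi+\pi s(\alpha))\big).
$$

Then $\psi_\varphi'=1+O(\tau_0)>0$. Near both endpoints, $\psi_\varphi$ is affine with the same slope $1+\gamma(\tau_0\cos2\pi\varphi)$. It is therefore a diffeomorphism of $\mathbb T$, linear near its fixed point 0.

Conjugation by a power preserves linear maps. Hence $h\circ\psi_\varphi^{-1}\circ h^{-1}$ is smooth also at 0, and

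$$
Q(\varphi,w)=\big(4\varphi,\ h\circ\psi_\varphi^{-1}\circ h^{-1}(w)\big)
$$

is a smooth local diffeomorphism of $\mathbb T^2$. Let $\nu=d\varphi\,\varrho(w)\,dw$ with $\varrho=U\circ h^{-1}$. In the coordinate $\alpha=h^{-1}(w)$, this is Lebesgue measure.

**Lemma 4.** *The map $Q$ preserves $\nu$. With $\Lambda_0=1+\tau_0^2/2$ and $(\varphi_t,w_t)=Q^t(\varphi_0,w_0)$, every bounded function $f$ satisfies*

$$
\int f(w_t)\,\frac{\partial w_t}{\partial w_0}\,d\nu=\Lambda_0^t\int f(w)\,d\nu .\tag{5}
$$

*Proof.* Over the four preimages $\varphi$ of a given angle, the second argument of $D$ takes the values $\pm\tau_0\cos x$ and $\pm\tau_0\sin x$ for some $x$. Oddness of $D$ and (4) give

$$
\frac14\sum_\varphi\psi_\varphi(\alpha)=\alpha,\qquad\frac14\sum_\varphi U(\psi_\varphi(\alpha))=\Lambda_0U(\alpha).\tag{6}
$$

The derivative of the first identity says that Lebesgue measure in $(\varphi,\alpha)$ is invariant.

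For fixed $\varphi_0$, change variables from $w_0$ to $w=w_t$. The left side of (5) becomes

$$
\iint f(w)\,U\big(\psi_{\varphi_0}\circ\dots\circ\psi_{\varphi_{t-1}}(h^{-1}w)\big)\,dw\,d\varphi_0 .
$$

Given $\varphi_1$, the angle $\varphi_0$ is uniform on four preimages. The second identity in (6) removes $\psi_{\varphi_0}$ and produces a factor $\Lambda_0$. We repeat this $t$ times. ∎

The density $\varrho$ is symmetric and strictly decreasing on $(0,1/2)$. Consequently

$$
\int\sin2\pi w\,d\nu=0,\qquad\hat\nu:=\int\cos2\pi w\,d\nu>0.\tag{7}
$$

## V. Causality in fully non-linear systems

We now build a volume-preserving map in which the count $N_\sigma$ is an exponentially small correlation. The amplifier then raises it to an integer response.

### A. Stacks as real numbers

Each tape is represented by two stacks. One holds the cells to the left of the head, and the other holds the remaining cells. A stack is a word ending with a marker $\bot$, which stands for an infinite run of blanks. The state is an extra letter on top of stack 1, and stack 2 receives the input.

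A *rule* replaces, on some of the stacks, a prefix $u$ by a word $v$. Both words are nonempty. Either neither contains $\bot$, or both contain it once, as the last letter.

Each transition of the machine is a finite set of rules with its sign, one for each possible content of the top cells. When the transition is possible, exactly one of them applies. Every rule reads the state, and none applies in the accepting state $q_*$.

To load the input we add states $s_0,\dots,s_3$, a padding letter $\circ$, and the rules below, all with sign $+$. Here $c$ is an input letter, $c'$ is any letter, and $q_0$ is the initial state of the machine.

| | stack 1 | stack 2 |
|---|---|---|
| 1 | $s_0\to s_1$ | unchanged |
| 2 | $s_1\to s_1$ | $\bot\to\circ\bot$, or $\circ\to\circ\circ$ |
| 3 | $s_1\to s_2$ | add the parameter $a$ |
| 4 | $s_2\to s_2c$ | $cc'\to c'$ |
| 5 | $s_2\to s_3$ | $\bot\to\bot$ |
| 6 | $s_3c\to s_3$ | $c'\to cc'$ |
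| 7 | $s_3\bot\to q_0\bot$ | unchanged |

Identify the letters with the even digits $0,2,\dots,2e$, where $\circ=0$ and $\bot=2e$. Use the base $K=4e+4$, and call the digits from $2e+2$ to $K-3$ *forbidden*. For a string of digits $u$, put

$$
[u]=\sum_iu_iK^{-i},\qquad I_u=[u]+[0,K^{-|u|}],\qquad a(\sigma)=[\sigma].
$$

A number $y$ *holds* $u$ if $y\in I_u$. The replacement $u\to v$ acts on numbers by the increasing affine map from $I_u$ to $I_v$, which takes $I_{uz}$ to $I_{vz}$. Rule 3 acts on stack 2 by $y_2\mapsto y_2+a$.

Choose smooth functions $\chi_u:\mathbb T\to[0,1]$, equal to 1 on $I_u$ and supported at distance less than $K^{-|u|}/2$ from it. For a rule $j$, let $X_j(y)$ be the product of the $\chi_u(y_i)$ over the prefixes that it reads.

**Lemma 5.** *Let $a=a(\sigma)$, and let $y^0$ lie in $\mathcal B=I_{s_0\bot}\times I_\bot^{2k-1}$. Apply a sequence of rules $j_0,\dots,j_{t-1}$ to obtain $y^1,\dots,y^t$. The product*

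$$
X_{j_0}(y^0)\cdots X_{j_{t-1}}(y^{t-1})\,\chi_{q_*}(y_1^t),
$$

*read as zero once a factor vanishes, equals 0 or 1 and does not depend on $y^0$. The signs of the sequences for which it is 1 add up to $N_\sigma(t-3n-4)$.*

*Proof.* Call a string *terminated* if it consists of letters other than $\bot$, followed by $\bot$ or by a forbidden digit. Let $y$ hold a terminated string $z$, and let $u$ be a word read by a rule, or $u=q_*$. If $u$ is a prefix of $z$, then $\chi_u(y)=1$.

Otherwise, since $u$ cannot properly extend $z$, the two strings first differ at some position $l\le|u|$. Their digits there differ by at least 2, so $I_u$ and $I_z$ are at distance at least $K^{-l}$. This remains true on the circle, because both intervals lie in $[0,1-2/K]$. Hence $\chi_u(y)=0$. Thus the cutoffs test exactly whether a rule applies, as long as the strings are terminated. Replacements preserve this property.

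It remains to follow the loading. Suppose rule 2 is used $n'$ times before rule 3, so that $y_2$ holds $\circ^{n'}\bot$.

If $n'\ge n$, then $y_2+a$ holds $\sigma\circ^{n'-n}\bot$. If $n'<n$, then $y_2+a$ holds $\sigma_1\cdots\sigma_{n'}f$, where $f$ is $2e+\sigma_{n'+1}$ or the next integer. This digit is forbidden, because input letters lie between 2 and $2e-2$. In both cases the string is terminated.

The scan by rule 4 therefore reaches $\bot$ only if $n'=n$. In that case, after $3n+4$ steps, the stacks hold the initial configuration on input $\sigma$. From then on, legal sequences of rules correspond one to one to runs of the machine. ∎

### B. A volume-preserving map

For a rule $j$ and a stack $i$, choose a smooth increasing diffeomorphism $G_{j,i}$ of $\mathbb R$ with $G_{j,i}(z+1)=G_{j,i}(z)+1$. We require $2G_{j,i}^{-1}$ to be the affine action of the rule on $I_u$. If the stack is unchanged, we require it to be the identity on $[0,1-2/K]$.

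The intervals involved have length less than 1, so such maps are obtained by mollifying piecewise linear ones. For the addition of $a$ we use $G(z-a/2)$, where $G$ is the map for an unchanged stack.

These maps distort volume, and we compensate as follows. Fix an integer $L>\max G_{j,i}'$. Give each rule $j$ a block of $(L+1)^{2k}$ *slots*, indexed by $(r_1,\dots,r_{2k})\in\{0,\dots,L\}^{2k}$. In such a slot, stack $i$ is assigned the diffeomorphism

$$
G_{j,i}\quad\text{if }r_i=0,\qquad \mathrm{id}-(G_{j,i}-\mathrm{id})/L\quad\text{otherwise}.
$$

Number all the slots $1,\dots,S$, and denote the assigned maps by $G^l_i$. Let $l_j$ be the slot $(0,\dots,0)$ of rule $j$. Take an integer $m>8(S+1)$, to be fixed in Appendix A, and put $G^l_i=\mathrm{id}$ for the other $l\in\mathbb Z/m\mathbb Z$.

Choose smooth functions $\chi,\tilde\chi$ with values in $[0,1]$ and support in $(-1/2,1/2)$. We require $\chi=1$ on $[-1/8,1/8]$ and $\tilde\chi=1$ on the support of $\chi$. For $\theta\in\mathbb T$, write $m\theta=l+\theta'$ with $l\in\mathbb Z/m\mathbb Z$ and $\theta'\in[-1/2,1/2)$. Set

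$$
G_{\theta,i}=\mathrm{id}+\tilde\chi(\theta')\,(G^l_i-\mathrm{id}),\qquad
g(\theta,y)=\begin{cases}\omega_j\,\chi(\theta')\,X_j(y)&\text{if }l=l_j,\\ 0&\text{otherwise.}\end{cases}
$$

The real weights $\omega_j$, with $|\omega_j|\le1/2$, are chosen below. Define $P_a$ on $p=(\theta,y,\xi)\in\mathbb T^{2k+2}$ by

$$
\theta\mapsto m\theta,\qquad y_i\mapsto2G_{\theta,i}^{-1}(y_i),\qquad\zeta\mapsto\zeta\,\frac{\zeta+g(\theta,y)}{1+g(\theta,y)\,\zeta},\tag{8}
$$

where $\zeta=e^{2\pi i\xi}$. The last map is a Blaschke product. The use of such maps to obtain exact correlations goes back to [23]. The derivative of $P_a$ is triangular with positive diagonal, so $P_a$ is a smooth local diffeomorphism.

**Lemma 6.** *The map $P_a$ preserves Lebesgue measure. Fix $(\theta_0,y^0)$, and put $\Gamma=\prod_{s<t}g(\theta_s,y^s)$. For every smooth function $\Phi$ on $\mathbb T$,*

$$
\int e^{\pm2\pi i\xi_0}\,\Phi(\xi_t)\,d\xi_0=\Gamma\int e^{\pm2\pi i\xi}\,\Phi(\xi)\,d\xi .\tag{9}
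$$

*Proof.* The image of Lebesgue measure under $(\theta,y)\mapsto(\theta',z)$, with $z_i=G_{\theta,i}^{-1}(y_i)$, has density $m^{-1}\sum_l\prod_iG_{\theta,i}'(z_i)$. The sum over one block factorizes over $i$, and each factor equals $L+1$. Each remaining $l$ contributes 1, so the density is 1. Doubling the $z_i$ preserves Lebesgue measure.

The map $B:\zeta_0\mapsto\zeta_t$ is holomorphic on the closed disc and has modulus one on the circle. Also $B(0)=0$ and $B'(0)=\Gamma$. By the mean value property, $\int B^r\,d\xi_0=0$ for every integer $r\ne0$, so $B$ preserves Lebesgue measure.

In the same way, $\int\bar\zeta_0B^r\,d\xi_0$ equals $\Gamma$ for $r=1$ and vanishes for all other integers $r$. Expanding $\Phi$ in Fourier series gives (9) for one sign. The other follows by conjugation, since $\Gamma$ is real. ∎

### C. The response function

Let $b\ge0$ be a nonzero smooth function supported in $\mathcal B$, and let $b_*(y)=\chi_{q_*}(y_1)$. Put

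$$
Y(p)=\frac1{2\pi}\big[b(y)\sin2\pi\xi+b_*(y)\cos2\pi\xi\big].
$$

We also need two positive constants,

$$
J=\int_0^1\cos(2\pi\xi)\sin(\cos2\pi\xi)\,d\xi,\qquad\kappa=2\pi\hat\nu J\int b\int\chi .
$$

Choose an integer $\ell$ so large that $\Lambda=\Lambda_0^\ell$ satisfies $m/\Lambda\le\frac12\min(1,\kappa)$. Give each rule the weight $\omega_j=\operatorname{sign}(j)\,m/\Lambda$, except loading rule 1, which gets $m/(\kappa\Lambda)$.

The map $F_a$ of Theorem 2 is the product $P_a\times Q^\ell$, written in the coordinates

$$
x_1=\xi,\qquad x_2=w+Y(p),\qquad(x_3,\dots,x_d)=(\varphi,\theta,y).
$$

This change of coordinates has Jacobian of modulus one. The invariant measure $\mu=dp\,d\nu$ therefore has the density

$$
\rho(x)=\varrho\big(x_2-Y(p)\big),\tag{10}
$$

which does not depend on $a$.

*Proof of Theorem 2(iv).* Both sides of (3) vanish at $t=0$, so let $t\ge1$. In product coordinates the kick is $\partial_1=\partial_\xi-(\partial_\xi Y)\,\partial_w$. The term $\partial_\xi$ contributes nothing to (1), because $\mu$ is uniform in $\xi$. By (5) and (7),

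$$
\begin{aligned}
\mathcal R_{1\to2}(t)&=2\pi\int\partial_\xi Y(p_0)\,\sin2\pi\big(w_t+Y(p_t)\big)\,\frac{\partial w_t}{\partial w_0}\,d\nu\,dp_0\\
&=2\pi\hat\nu\,\Lambda^t\int\partial_\xi Y(p_0)\,\sin\big(2\pi Y(p_t)\big)\,dp_0 .
\end{aligned}
$$

Here $\partial_\xi Y=b\cos2\pi\xi-b_*\sin2\pi\xi$, and we integrate over $\xi_0$ using (9). The term with $b_*(y^0)$ vanishes: no rule reads $q_*$, so $g=0$ on the support of $b_*$.

Where $b(y^0)\Gamma\ne0$, each of $\theta_0,\dots,\theta_{t-1}$ selects a slot $l_j$ with $\tilde\chi=1$. The stacks then follow the corresponding rules exactly. The state never returns to $s_0$, so $b(y^t)=0$, while $b_*(y^t)$ is 0 or 1. It follows that

$$
\mathcal R_{1\to2}(t)=2\pi\hat\nu J\,\Lambda^t\int b(y^0)\,\Gamma\,b_*(y^t)\,d\theta_0\,dy^0 .\tag{11}
$$

Expand $\Gamma$ over sequences of rules. The dependence on $y^0$ is given by Lemma 5. For the dependence on $\theta_0$, note that the transfer operator of $\theta\mapsto m\theta$ sends $\chi(m\theta-l_j)$ to $\chi(\theta)/m$. Since $m>8(S+1)$, we have $\chi(\theta)=1$ on the support of every $\chi(m\theta-l_{j'})$. By induction, for each sequence of rules,

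$$
\int\prod_{s<t}\chi(m\theta_s-l_{j_s})\,d\theta_0=m^{-t}\int\chi .
$$

A contributing sequence uses loading rule 1 exactly once. The product of its weights is therefore its sign times $\kappa^{-1}(m/\Lambda)^t$. Thus

$$
\int b(y^0)\,\Gamma\,b_*(y^t)\,d\theta_0\,dy^0=\frac{\int b\int\chi}{\kappa\,\Lambda^t}\;N_\sigma(t-3n-4).\tag{12}
$$

Equations (11) and (12) give (3).

By (7), the cross-correlation equals $\hat\nu\int e^{2\pi i\xi_0}\cos(2\pi Y(p_t))\,dp_0$. The function $\cos(2\pi Y)$ has period $1/2$ in $\xi$, so this vanishes by (9). ∎

The remaining parts of Theorem 2 are proved in the appendices.

## VI. Analytic models and high dimensional networks

Regression on a dictionary, as in [3], returns polynomials and trigonometric polynomials. Hardness persists for such models if either the degree or the dimension is allowed to grow.

In both cases the amplifier is a Chebyshev polynomial $T_r$, defined by $T_r(\cos\vartheta)=\cos r\vartheta$. It acts on $[-1,1]$ and is exponentially mixing for the arcsine law when $r\ge2$. For odd $r$,

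$$
\langle T_r'\rangle=\frac r\pi\int_0^\pi\frac{\sin r\vartheta}{\sin\vartheta}\,d\vartheta=r,\qquad\langle T_rT_r'\rangle=0 .\tag{13}
$$

This is an instance of the growth found in [11]. As for the fully chaotic logistic map, the interval is invariant but does not attract a neighbourhood.

### A. Analytic models in fixed dimension

**Proposition 7.** *Fix a one-tape signed machine. Given $\sigma$ and $t$, one can write down in polynomial time a real-analytic map of $\mathbb T^4\times\mathbb R$ with the following properties. It is composed of fixed polynomials and of trigonometric polynomials with listed rational coefficients. It has a compactly supported, absolutely continuous invariant probability satisfying (2), with constants independent of $\sigma$ and $t$. At lag $t$, the response of $x_2^2$ to $x_1$ is within $1/10$ of $-N_\sigma(t-3n-4)$.*

*Proof.* In Section V C, replace $Q^\ell$ by $T_\Lambda$ for a large odd integer $\Lambda$, and take $\kappa=(2\pi)^{-1}\int b\int\chi$. By (13), (9) and (12), the response of $x_2^2$ is

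$$
-2\Lambda^t\int\partial_\xi Y(p_0)\,Y(p_t)\,dp_0=-N_\sigma(t-3n-4).
$$

The function $Y$ and the periodic part of $P_a$ are of Gevrey class 2, uniformly in $a$ (Appendix B). Their Fourier coefficients at frequency $r$ are therefore $O(e^{-c\sqrt{|r|}})$. A discrete Fourier transform gives trigonometric polynomials of degree $O(\log^2(1/\varepsilon))$ that are $\varepsilon$-close to them in $C^2$. We substitute these in the map and in the change of coordinates.

Let $\tilde{\mathcal L}$ be the transfer operator of the perturbed $P_a$. Then $\tilde{\mathcal L}1=1+O(\varepsilon)$ in $C^1$. For small $\varepsilon$, the estimate (15) below holds for $\tilde{\mathcal L}$ on functions of mean zero, with $4/5$ in place of $3/4$. This gives uniform exponential mixing for the invariant density

$$
1+\sum_{s\ge0}\tilde{\mathcal L}^s(\tilde{\mathcal L}1-1)=1+O(\varepsilon).
$$

The integral (1) has thus changed by at most $C\varepsilon e^{Ct}$, and it suffices to take $\log(1/\varepsilon)=O(t+1)$. ∎

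### B. Sparse polynomial networks

**Proposition 8.** *Consider networks in which each node is updated by a polynomial of degree at most three in at most three nodes, with integer coefficients of modulus at most four. There is a class of such networks, with explicit stationary states, for which it is NP-hard to decide whether the response between two given nodes at a given lag is 0 or at least 1.*

*Proof.* We use the cosine product integral of Plaisted [24]. Let $b_1,\dots,b_r$ be positive integers written in binary. Take two independent nodes $w\mapsto T_3(w)$ and $v\mapsto T_2(v)$, each with the arcsine law.

The identities $T_{2b}=2T_b^2-1$ and $T_{2b+1}=2T_bT_{b+1}-T_1$ take the pair $(T_b,T_{b+1})$ to either $(T_{2b},T_{2b+1})$ or $(T_{2b+1},T_{2b+2})$. With one layer for each binary digit, followed by a tree of products, a feed-forward network of polynomial size computes $\Pi=\prod_iT_{b_i}(v)$ from a delayed value of $v$. Add an output node $z$, updated to $w\Pi$.

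The network is stationary after a number of steps equal to its depth. By (13),

$$
\mathcal R_{w\to z}(t)=\frac{3^{t-1}}\pi\int_0^\pi\prod_i\cos(b_i\vartheta)\,d\vartheta=\frac{3^{t-1}}{2^r}\,\#\Big\{\epsilon\in\{\pm1\}^r:\sum_i\epsilon_ib_i=0\Big\}.
$$

At $t=r+1$ this decides the NP-complete problem PARTITION. ∎

## VII. Conclusions

We have shown that the gap between correlation and response reported in [3] can be intrinsic to a chaotic system. Exact equations, an explicit invariant density and exponential mixing make all correlation functions easy to estimate. They leave the response #P-hard, and the existence of a causation link undecidable. Unless the complexity assumptions fail, an efficient method must use some further property, such as uniform hyperbolicity, appreciable noise, or more than one derivative of the density.

The results have definite limits. They concern constructed systems, and say nothing about the cost for the Lorenz attractor itself. They concern the infinitesimal response (1): for a kick of a given size $\delta$, about $\delta^{-2}$ trajectories always suffice at fixed accuracy. Hardness is thus possible only when the range of linearity shrinks faster than any power of the lag, which is the situation that van Kampen had in mind.

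Two questions remain open. The first is whether hardness occurs for polynomial equations of fixed degree and fixed dimension. The second is whether it can hold for a set of parameters of positive measure.

## Appendix A: Ergodic properties

We prove Theorem 2(i) and (ii). The Lipschitz norm includes the supremum norm.

**The amplifier.** We work in the coordinates $(\varphi,\alpha)$. Lipschitz functions of $w$ are Lipschitz in $\alpha$, because $h$ is Lipschitz. The transfer operator is

$$
\mathcal LB(\varphi',\alpha)=\frac14\sum_{4\varphi=\varphi'}\psi_\varphi'(\alpha)\,B(\varphi,\psi_\varphi\alpha).
$$

Consider the Markov chain $(\varphi^s,\alpha^s)$ in which $\varphi^{s+1}$ is a uniformly chosen preimage of $\varphi^s$ and $\alpha^{s+1}=\psi_{\varphi^{s+1}}(\alpha^s)$. With $\tilde B(\varphi,\alpha)=\int_0^\alpha B(\varphi,\alpha')\,d\alpha'$, we have

$$
\int_0^{\alpha^0}\mathcal L^tB(\varphi^0,\alpha)\,d\alpha=\mathbb E\,\tilde B(\varphi^t,\alpha^t).\tag{14}
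$$

By (6), $\alpha^s$ is a martingale. We show that it approaches $\{0,1\}$ exponentially fast. Let $V=\sqrt{\alpha(1-\alpha)}$, so that $V''=-1/(4V^3)$. Since $V\le2V(\alpha)$ between $\alpha-D$ and $\alpha+D$,

$$
\tfrac12\big[V(\alpha+D)+V(\alpha-D)\big]\le V(\alpha)-\frac{D^2}{64\,V(\alpha)^3}.
$$

One of the two pairs of moves has $|\tau|\ge\tau_0/\sqrt2$. For this pair $|D|\ge cV(\alpha)^2$, by linearity near the endpoints and compactness elsewhere. The other pair does not increase the mean of $V$. Hence $\mathbb EV(\alpha^s)\le q^s$ for some $q<1$.

Let $\|B\|_{\rm Lip}\le1$, put $\bar B(\varphi)=\tilde B(\varphi,1)$, and take $s=\lfloor t/2\rfloor$. We use three estimates.

- We have $|\tilde B(\varphi,\alpha)-\alpha\bar B(\varphi)|\le2\min(\alpha,1-\alpha)\le2V(\alpha)$.
- A martingale in $[0,1]$ satisfies $\mathbb E|\alpha^t-\alpha^s|\le2\,\mathbb E\min(\alpha^s,1-\alpha^s)\le2q^s$.
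- Given the first $s$ steps, $\varphi^t$ is uniform on $4^{t-s}$ equally spaced points. The conditional mean of $\bar B(\varphi^t)$ is thus $\int B+O(4^{s-t})$.

Together they show that (14) equals $\alpha^0\int B+O(e^{-ct})$, uniformly. An integration by parts in $\alpha$ against a Lipschitz function $A$ gives (2) for $Q$.

**The map $P_a$.** Its transfer operator is $\mathcal LB=\sum_\beta J_\beta\,B\circ\beta$. The sum runs over the $m2^{2k+1}$ local inverse branches $\beta$, with Jacobians $J_\beta$. By Lemma 6, $\sum_\beta J_\beta=1$, and so

$$
\nabla\mathcal LB=\sum_\beta J_\beta\,(D\beta)^{\top}(\nabla B)\circ\beta+\sum_\beta\nabla J_\beta\,\big(B\circ\beta-B(0)\big).
$$

If $l$ is not a slot, the branch is affine, $\|D\beta\|\le1/2$, and $J_\beta$ is constant.

There are $S2^{2k+1}$ other branches. On them the $y$ and $\xi$ components depend on $\theta$ only through $\theta'$. They therefore satisfy $\|D\beta\|\le C$ and $J_\beta+|\nabla J_\beta|\le C/m$. The constant does not depend on $m$, on $a$, or on the weights $|\omega_j|\le1/2$. For large $m$ we obtain

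$$
\|\nabla\mathcal LB\|_\infty\le\Big(\frac12+\frac{C'}m\Big)\|\nabla B\|_\infty\le\frac34\|\nabla B\|_\infty .\tag{15}
$$

So $\mathcal L^tB$ converges to $\int B$ uniformly and exponentially. The integer $m$ is chosen before $\ell$ and the weights, so the construction is not circular.

**The product.** Apply (2) to $P_a$ with the amplifier variables frozen. Then apply it to $Q^\ell$, for the observables averaged over $p$. This gives (2) for $F_a$. The measure $\mu$ is thus ergodic and equivalent to Lebesgue measure, so almost every orbit is distributed according to it.

**Lyapunov exponents.** In product coordinates the derivative is triangular, and the exponents are the means of the logarithms of its diagonal entries. For $P_a$ they are $\log m$ and $2k+1$ numbers of the form $\log2+O(1/m)$. All are positive for large $m$.

For $Q$, one exponent is $\log4$. Since $\log h'$ is integrable, the other can be computed in the coordinate $\alpha$. It equals $-\iint\psi_\varphi'\log\psi_\varphi'\,d\alpha\,d\varphi$, which is negative by Jensen's inequality.

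**The density.** The function $\varrho$ is bounded away from zero and is smooth away from 0. Near 0 it is a multiple of $|w|^{-\eta/(1+\eta)}$. Its $L^1$ modulus of continuity is therefore $O(|\delta|^{1/(1+\eta)})$, and $1/(1+\eta)\ge1-\eta$. Since $Y$ is smooth and independent of $x_2$, formula (10) gives (i). ∎

## Appendix B: Evaluation in polynomial time

We prove Theorem 2(iii). All bumps and steps are built from $\exp(-1/(1-s^2))$ with rational data. They belong to the Gevrey class 2, defined by $|f^{(r)}|\le C^{r+1}(r!)^2$. This class is closed under products, composition and inversion of diffeomorphisms.

If such a function can be evaluated in polynomial time, so can its integral [25]. Indeed, interpolation of degree $q$ on intervals of length $1/(2C(q+1))$ has error at most $C2^{-q-1}$.

This covers $|\cdot|_*$, the maps $G_{j,i}$, the function $h$, and the constants $c_U$, $J$, $\hat\nu$ and $\kappa$. Near the endpoints, $h$ is an explicit power, and the integral $\hat\nu=\int\cos(2\pi h)\,d\alpha$ is summed term by term from the cosine series.

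The other ingredients are $D$, $h^{-1}$, $\psi_\varphi^{-1}$ and $G_{\theta,i}^{-1}$. Each solves a strictly monotone equation in one variable whose inverse is Hölder continuous. For $D$ near the endpoints, we solve the equation for $\gamma(\tau)$ instead. Bisection then gives $q$ digits in polynomial time.

The map $F_a$ is a fixed finite combination of these functions, so it can be evaluated in polynomial time. Finally, $\mu$ is the image of Lebesgue measure under the Lipschitz map that sets $x_2=h(\alpha)+Y(p)$. This provides the sampler. ∎

## Appendix C: Invertible systems

We prove Theorem 2(v) by the solenoid construction. Let $\iota(x)=(e^{2\pi ix_1},\dots,e^{2\pi ix_d})\in\mathbb C^d$, and let $\mathbb D^{2d}$ be the closed ball of radius $2\sqrt d$. Define

$$
\hat F_a(x,z)=\big(F_a(x),\ \lambda z+\iota(x)\big).
$$

Distinct preimages under $F_a$ are uniformly separated. For small $\lambda>0$, the map $\hat F_a$ is therefore a smooth embedding of $\mathbb T^d\times\mathbb D^{2d}$ into its interior.

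For a Lipschitz function $A$, put $A_r(x)=A(\hat F_a^r(x,0))$. Then

$$
|A\circ\hat F_a^r(x,z)-A_r(x)|\le C\lambda^r\|A\|_{\rm Lip},\qquad\|A_r\|_{\rm Lip}\le Ce^{Cr}\|A\|_{\rm Lip}.
$$

The first bound shows that $\int A_r\,d\mu$ converges. The limit defines an invariant probability $\hat\mu$ that projects to $\mu$. The same bound shows that the orbit of $(x,z)$ is distributed according to $\hat\mu$ whenever the orbit of $x$ is distributed according to $\mu$. So $\hat\mu$ is the unique physical measure.

By invariance, the correlation of $A$ and $B$ at lag $t$ differs by $O(\lambda^r)$ from that of $A_r$ and $B_r$ under $F_a$. Taking $r$ to be a small multiple of $t$ and applying (2) gives exponential mixing.

Every point of the attractor $\bigcap_r\hat F_a^r(\mathbb T^d\times\mathbb D^{2d})$ lies in sets $\hat F_a^r(W\times\mathbb D^{2d})$, with $W$ open, of arbitrarily small diameter. Such a set has measure $\mu(W)>0$. Hence the attractor is the support of $\hat\mu$.

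Finally, $z$ does not act on $x$, so the response $\mathcal R_{1\to2}$ is unchanged. ∎
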